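# Exact Minimax Risk of Smoothed Principal Components Analysis of Sampled Noisy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate an eigenfunction of the covariance operator of a random curve with $m$ square integrable derivatives, from $n$ copies observed with noise at $p$ equispaced points. The optimal error is known to be of order $n^{-1}+p^{-2m}$. We find the local minimax risk with its exact constant, whatever the relative growth of $n$ and $p$, and attain it by a principal components analysis of linearly smoothed curves. The covariance may have infinite rank. On coarse grids the constant depends explicitly on the neighbouring eigenvalues. On a range of fine grids we also obtain the exact second order term, which involves Pinsker's constant.

**Key words:** functional principal components, local minimax risk, exact constant, aliasing, splines, perturbation theory.

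## 1 Introduction

The purpose of this paper is to compute the smallest mean integrated square error (MISE) with which a principal component can be estimated from $n$ noisy curves sampled at $p$ common points.

Cardot (2000, Theorem 3.8) considered curves lying in a finite dimensional subspace of $C^m[0,1]$. For a spline estimate with $k=o(p)$ knots and penalty weight $\varrho$, he bounded the MISE by $\mathcal O(n^{-1}+k^{-2m}+\varrho^2k^{4m}+p^{-2})$. He also argued heuristically that smoothing is beneficial.

Optimal rates have since been found. Amini & Wainwright (2012) treated finite rank models. For covariance kernels of Hölder order $a$, Belhakem *et al.* (2025) and Bourarach *et al.* (2026) proved the minimax rate $n^{-1}+p^{-2a}$, which Cai & Yuan (2011) had obtained for the mean. These two papers are the closest to ours. Holzmann & Wilk (2026) dealt with the uniform norm, and Yan & Yao (2026) with random designs and growing indices. In all these works the upper and lower bounds differ by unspecified factors. In Bourarach *et al.* (2026), moreover, the inverse squared eigengap multiplies the grid term of the upper bound, but does not appear in that of the lower bound.

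We keep Cardot's assumption of smooth paths, in Sobolev form and without the finite dimension, and we obtain bounds whose ratio tends to one. The minimax excess of the MISE over the asymptotic variance $V/n$ of fully observed curves is

$$
(1+o(1))\,\frac1{\lambda_j}\min_{\rho\ge\rho_*}\Big\{\frac{Q\rho^2}{p^{2m}}+\frac{\sigma^2\Psi(\rho)}{n}\Big\}+\mathcal O(n^{-3/2}).
$$

Here $Q$ is the roughness allowed in a neighbourhood of the covariance, $\Psi$ depends only on $m$, and $\rho_*$ is determined by $m$ and the ratios $\lambda_{j\pm1}/\lambda_j$. This last dependence is specific to principal components. A perturbation that vanishes on the grid can still alter inner products, and so rotate neighbouring eigenfunctions into each other.

Several tools are borrowed. Matching a linear filter with a Gaussian prior is the method of Pinsker (1980), carried over to regression by Nussbaum (1985). The optimality of minimal norm interpolation goes back to Golomb & Weinberger (1959), and Golubev & Krymova (2013) related the interpolation of Sobolev functions to that of stationary Gaussian processes. Subtracting the first order term before taking the supremum is usual in second order minimax theory (Dalalyan *et al.* 2006). For fully observed curves, $V$ comes from Dauxois *et al.* (1982), and lower bounds were given by Koltchinskii *et al.* (2020) and Wahl (2022).

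Section 2 sets up the model and the estimates, and section 3 states the main results. Section 4 draws their consequences for smoothing and for the grid. All proofs are in section 5.

## 2 Model and estimation

### 2.1 Notations

The integers $m\ge1$ and $j\ge1$ are fixed, and $H^m$ is the (nonperiodic) Sobolev space on $[0,1]$. We write $\|\cdot\|$ for the $L^2$ and operator norms, $\|\cdot\|_{\mathcal H}$ for the Hilbert–Schmidt norm, and $|\cdot|$ for the Euclidean and $\ell^2$ norms. Put $f\otimes g=\langle f,\cdot\rangle g$ and $d(f,g)=\min_\pm\|f\pm g\|$. Limits are taken as $n,p\to\infty$, with no relation between them.

Let $\Theta$ be the space of real sequences $(\theta_r)_{r\in\mathbb Z}$ with $\sum r^{2m}\theta_r^2<\infty$. For $|x|\le\pi$, put $\Sigma\theta=\sum_r\theta_r$ and $|\theta|_x^2=\sum_r(x+2\pi r)^{2m}\theta_r^2$. For $\rho\ge\pi^{-m}$, define

$$
v(x,\rho)=\sup_{\theta\in\Theta,\ \Sigma\theta=1}\big(|\theta|-\rho|\theta|_x\big)_+,\qquad
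\Psi(\rho)=\frac1{2\pi}\int_{-\pi}^{\pi}v(x,\rho)^2dx, \tag{1}
$$

$$
A(\rho)=\sum_{r\ne0}\frac1{\rho^2(2\pi r)^{2m}-1},\qquad B(\rho)=\frac{c_m}{\rho^2},\qquad c_m=\sum_{r\ne0}(2\pi r)^{-2m}.
$$

Note that $v$ is even in $x$ and that $A(\rho)\le2\sum_{r\ge1}(4r^2-1)^{-1}=1$. Finally, with norms taken on the half line, let

$$
\beta_m=\sup\big\{\|u\|:\ u\in H^m(0,\infty),\ \|u^{(m)}\|=1,\ u(0)=u(1)=u(2)=\dots=0\big\}. \tag{2}
$$

Lemma 5.2 shows that $\pi^{-m}\le\beta_m<\infty$, and that $\beta_m=\pi^{-m}$ for $m=1,2$.

### 2.2 Model

We observe the vectors $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^p$ with entries

$$
Y_{il}=\mu(t_l)+Z_i(t_l)+\epsilon_{il}.
$$

The mean $\mu$ is arbitrary. The $Z_i$ are independent copies of a centered random element $Z$ of $H^m$. The errors are i.i.d., centered, of variance $\sigma^2>0$ and independent of the $Z_i$. Write $Xf=(f(t_1),\dots,f(t_p))'$.

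Let $\lambda_1\ge\lambda_2\ge\dots$ and $\phi_1,\phi_2,\dots$ be the eigenelements of $\Gamma=\mathbb E(Z\otimes Z)$. Sums over eigenfunctions include an orthonormal basis of the kernel, and $\lambda_0=\infty$. For some $s\in[2,3]$ and $M<\infty$, we assume:

$(\mathbf A_1)$ $\ t_l=(l-1)h$, where $h=1/(p-1)$.

$(\mathbf A_2)$ $\ \mathbb E\|Z\|^{2s}+\mathbb E\|Z^{(m)}\|^{2s}+\mathbb E|\epsilon_{11}|^{2s}\le M$.

$(\mathbf A_3)$ $\ \min(\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1})\ge1/M$.

Define

$$
\mathcal E(\Gamma)=\mathbb E\|Z^{(m)}\|^2=\sum_{\lambda_l>0}\lambda_l\|\phi_l^{(m)}\|^2,\qquad
S=\sum_{l\ne j}\frac{\phi_l\otimes\phi_l}{\lambda_j-\lambda_l},\qquad
V=\mathbb E\big(\langle Z,\phi_j\rangle^2\|SZ\|^2\big).
$$

For Gaussian $Z$ we have $V=\sum_{l\ne j}\lambda_j\lambda_l/(\lambda_j-\lambda_l)^2$.

### 2.3 Construction of the estimates

Let $\mathbf C_n$ be the sample covariance matrix of the $\mathbf Y_i$, with divisor $n-1$. Let $\mathbf D$ be the $(p-m)\times p$ matrix of $m$th differences. Given a linear smoother $W:\mathbb R^p\to L^2$, put

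$$
\widehat\sigma^2=\frac{\operatorname{tr}(\mathbf D\mathbf C_n\mathbf D')}{\operatorname{tr}(\mathbf D\mathbf D')},\qquad
\widehat\Gamma=W(\mathbf C_n-\widehat\sigma^2\mathbf I)W^*.
$$

The estimate $\widehat\phi_j$ is a unit eigenfunction for the $j$th largest eigenvalue of $\widehat\Gamma$. If fewer than $j$ eigenvalues are positive, it is any fixed unit function. The variance estimate is of the type used by Rice (1984). A similar correction, with known $\sigma^2$, appears in Bourarach *et al.* (2026).

Our smoother has two ingredients.

*A periodic filter.* For $\rho>\pi^{-m}$, let $w(x,\rho)$ be the shortest $w\in\ell^2$ such that

$$
|\theta-(\Sigma\theta)w|\le\rho|\theta|_x\qquad\text{for all }\theta\in\Theta. \tag{3}
$$

It exists by Lemma 5.1. For the integers $k$ with $x_k=2\pi kh\in(-\pi,\pi]$, let $\widetilde y_k=h\sum_{l<p}y_le^{-2\pi\mathrm ikt_l}$, and set

$$
L_\rho\mathbf y(t)=\sum_k\widetilde y_k\sum_rw_r(x_k,\rho)\,e^{\mathrm i(x_k+2\pi r)t/h}.
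$$

This function is real, because $w_r(-x,\rho)=w_{-r}(x,\rho)$ and $w(\pi,\rho)=0$.

*Splines fitted to block averages.* For $m\le J\le p$, split the grid into $J$ blocks of consecutive points whose sizes differ by at most one. Let $\Pi_J\mathbf y$ minimize $\|u^{(m)}\|$ among the $u\in H^m$ for which $Xu$ and $\mathbf y$ have the same block averages. In particular, $\Pi_p$ is natural spline interpolation.

Now take a smoothing parameter $\rho\ge\pi^{-m}$ with $\rho h^m\to0$, and put

$$
K=\rho^{-1/m}/h\to\infty,\qquad \eta=K^{-1/4},\qquad J=\lceil K^{1/2}\rceil,\qquad J'=\min(p,\lceil K\log K\rceil).
$$

Choose smooth $\chi_0,\chi_1\ge0$ with $\chi_0^2+\chi_1^2=1$, whose $i$th derivatives are $\mathcal O(\eta^{-i})$. We require $\chi_1=1$ on $[2\eta,1-2\eta]$ and $\chi_1=0$ outside $[\eta,1-\eta]$. These functions act by multiplication, on functions and on vectors of grid values. Define

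$$
\overline W=\chi_0\Pi_{J'}\chi_0+\chi_1L_{(1+\eta)\rho}\,\chi_1,\qquad
W_\rho=\Pi_J+\overline W(\mathbf I-X\Pi_J). \tag{4}
$$

Thus a coarse spline is fitted first. The residuals are then treated by the filter in the interior and by a fine spline near the ends. The gluing is the IMS localization of spectral theory (Cycon *et al.* 1987). We write $\widehat\phi_j^{\rho}$ for the estimate built on $W_\rho$.

## 3 Convergence in mean integrated square error

We first expand the MISE for a general smoother, then evaluate it for $W_\rho$, and finally show that no estimate does better.

### 3.1 Expansion for a linear smoother

Put $e_l=\phi_l-WX\phi_l$ if $\lambda_l>0$, and $e_l=0$ otherwise. The leading bias term is

$$
b_W=\sum_{l\ne j}\frac{\lambda_j\langle e_j,\phi_l\rangle+\lambda_l\langle e_l,\phi_j\rangle}{\lambda_j-\lambda_l}\,\phi_l. \tag{5}
$$

**Theorem 3.1** *Assume $\mathbf A_1$–$\mathbf A_3$. Suppose that $\|W\|^2\le Mh$ and that $\|f-WXf\|\le\alpha\|f^{(m)}\|$ on $H^m$, where $h^m/M\le\alpha\le1$. Then*

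$$
\mathbb E\,d(\widehat\phi_j,\phi_j)^2=\frac Vn+\|b_W\|^2+\frac{\sigma^2\|W\|_{\mathcal H}^2}{n\lambda_j}+\mathcal O\Big(n^{-s/2}+\alpha^s+h\alpha^2+\frac hn\Big),
$$

*with a constant depending only on $m$, $s$ and $M$.*

### 3.2 Smooth estimates of the eigenfunctions

Fix $Q>0$ and the covariance $\Gamma_0$ of any square integrable random element of $H^m$ whose $j$th eigenvalue $\lambda_j^0$ is positive and simple. Let $\delta\to0$ with $\delta\ge\min(n,p)^{-1/8}$. Denote by $\mathcal P$ the set of laws with noise variance $\sigma^2$ that satisfy $\mathbf A_2$ with $s=3$, $\mathbf A_3$, and

$$
\|\Gamma-\Gamma_0\|\le\delta,\qquad \mathcal E(\Gamma)\le\mathcal E(\Gamma_0)+Q. \tag{6}
$$

Let $\mathcal G$ be the set of laws that satisfy (6) and have Gaussian curves and $N(0,\sigma^2)$ errors. We take $M$ so large that $\mathcal G\subset\mathcal P$ for small $\delta$. This is possible because Poincaré's inequality gives $\operatorname{tr}\Gamma\le m\|\Gamma\|+C\mathcal E(\Gamma)$.

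Let $\rho_*$ be the smallest $\rho\ge\beta_m$ such that

$$
\lambda_j^0\big(\lambda_j^0A(\rho)+\lambda_l^0B(\rho)\big)\le(\lambda_j^0-\lambda_l^0)^2\qquad\text{for }l=j\pm1,\ l\ge1, \tag{7}
$$

and put

$$
R(\rho)=\frac1{\lambda_j^0}\Big\{Q\max(\rho,\rho_*)^2h^{2m}+\frac{\sigma^2\Psi(\rho)}n\Big\},\qquad
R_{n,p}=\min_{\rho\ge\rho_*}R(\rho)=R(\rho_{\rm o}).
$$

**Theorem 3.2** *Assume $\mathbf A_1$, $\rho\ge\pi^{-m}$ and $\rho h^m\to0$.*

*(a) Under $\mathbf A_2$ with $s=2$ and $\mathbf A_3$, we have $\mathbb E\,d(\widehat\phi_j^{\rho},\phi_j)^2=\mathcal O(n^{-1}+\rho^2p^{-2m})$.*

*(b) We have*

$$
\sup_{\mathcal P}\Big\{\mathbb E\,d(\widehat\phi_j^{\rho},\phi_j)^2-\frac Vn\Big\}\le(1+o(1))R(\rho)+\mathcal O(n^{-3/2}).
$$

For bounded $\rho$, part (a) recovers the known optimal rate under fourth moments, as assumed by Cardot. Part (b) supplies the constant.

### 3.3 The exact minimax risk

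Here is our main result. The infima are over all $L^2$-valued estimates.

**Theorem 3.3** *Under $\mathbf A_1$, as $n$ and $p$ tend to infinity in any manner,*

$$
\inf_{\widehat\phi}\ \sup_{\mathcal P}\Big\{\mathbb E\,d(\widehat\phi,\phi_j)^2-\frac Vn\Big\}=(1+o(1))R_{n,p}+\mathcal O(n^{-3/2}), \tag{8}
$$

*and the same holds with $\mathcal G$ in place of $\mathcal P$. If $\Gamma_0$ has rank at least two, then*

$$
\inf_{\widehat\phi}\ \sup_{\mathcal G}\ \mathbb E\,d(\widehat\phi,\phi_j)^2\ \sim\ \frac1n\sum_{l\ne j}\frac{\lambda_j^0\lambda_l^0}{(\lambda_j^0-\lambda_l^0)^2}+R_{n,p}. \tag{9}
$$

*Both (8) and (9) are attained by $\widehat\phi_j^{\rho}$ with $\rho=\rho_{\rm o}$.*

**Remarks:**

1. The laws used in the lower bound have rank at most that of $\Gamma_0$. The theorem therefore also holds when the curves are required to lie in a subspace of that dimension, as in Cardot's model.
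2. The estimate depends on $(\Gamma_0,Q,\sigma^2)$ only through the number $\rho_{\rm o}$. We do not study its choice from the data. Corollary 4.1 shows that, to first order, it need not be known when $nh^{2m}$ tends to $0$ or $\infty$.

## 4 The effect of smoothing and of the grid

### 4.1 Three regimes

**Corollary 4.1**

*(a) If $nh^{2m}\to\infty$, then $R_{n,p}\sim Q\rho_*^2\,p^{-2m}/\lambda_j^0$.*

*(b) If $nh^{2m}\to c\in(0,\infty)$, then $nR_{n,p}\to\min_{\rho\ge\rho_*}\{Qc\rho^2+\sigma^2\Psi(\rho)\}/\lambda_j^0$.*

*(c) If $nh^{2m}\to0$, then*

$$
R_{n,p}\sim\frac{\big((2m+1)Q\big)^{1/(2m+1)}}{\lambda_j^0}\Big(\frac{m\sigma^2}{\pi(m+1)\,np}\Big)^{2m/(2m+1)}.
$$

*In cases (a) and (c), the choice $\rho=\pi^{-m}+(nh^{2m})^{-m/(2m+1)}$ attains (9).*

In case (c), $R_{n,p}$ is of smaller order than $1/n$. It dominates the remainder in (8), and so is the exact second order term, when $p=o(n^{1/2+3/(4m)})$. For larger $p$ we identify only the first order term.

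### 4.2 What smoothing can and cannot gain

Interpolation is rate optimal, but on fine grids it is inefficient. Indeed, let $nh^{2m}\to0$ and $s=3$. By Theorem 3.1 and Lemma 5.2, the MISE for $W=\Pi_p$ is at least $(V+c\sigma^2/\lambda_j-o(1))/n$, where $c>0$ depends only on $m$. The smoothed estimate of Corollary 4.1 has MISE $(V+o(1))/n$.

On coarse grids, no method escapes the eigengap. Let

$$
D=\max_{l=j\pm1,\ l\ge1}\frac{\lambda_j^0(\lambda_j^0+\lambda_l^0)}{(\lambda_j^0-\lambda_l^0)^2}.
$$

Since $B(\rho)\le A(\rho)\le c_m/(\rho^2-(2\pi)^{-2m})$, we have

$$
\max(\beta_m^2,\ c_mD)\le\rho_*^2\le\max\big(\beta_m^2,\ c_mD+(2\pi)^{-2m}\big).
$$

For example, Cardot's simulations use $m=2$, so that $c_2=1/720$, and eigenvalues proportional to $2$, $1.3$ and $0.9$. For $j=2$ we get $D=17.875$. Then $\rho_*^2$ is between $2.4$ and $2.5$ times the constant $\pi^{-4}$ that governs the interpolation of a single function.

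## 5 Proofs

### 5.1 Technical lemmas on the smoother

**Lemma 5.1** *Let $|x|\le\pi$ and $\rho\ge\pi^{-m}$.*

*(a) If $\rho|x|^m\ge1$, then $v(x,\rho)=0$. Otherwise*

$$
1-\rho|x|^m\le v(x,\rho)\le\frac{1-\rho|x|^m}{1-|x/\pi|^m}\le1.
$$

*(b) If $x,x'\in(0,\pi]$ and $|x-x'|\le\gamma x'$, then $v(x',(1+\gamma)^m\rho)\le v(x,\rho)$.*

*(c) Let $\rho>\pi^{-m}$. Then $w(x,\rho)$ exists and has norm $v=v(x,\rho)$. If $x\ne0$ and $v>0$, the supremum in (1) is attained at a unique $\theta^*$, and $|\theta^*|_x\le(\rho-\pi^{-m})^{-1}$. For $x\neq0$, the function $v^2$ is differentiable in $\rho$, with derivative $-2v|\theta^*|_x$ (zero where $v=0$).*

**Proof** *of Lemma 5.1.* If $\Sigma u=0$, the function $\sum_ru_re^{\mathrm i(x+2\pi r)t}$ vanishes at $0$ and $1$. Wirtinger's inequality gives $\sum(x+2\pi r)^2u_r^2\ge\pi^2|u|^2$. By Jensen's inequality,

$$
|u|\le\pi^{-m}|u|_x\qquad\text{if }\Sigma u=0. \tag{10}
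$$

Let $\mathbf 1_0$ be the unit sequence supported at $r=0$. Take $\vartheta_r$ proportional to $(x+2\pi r)^{-2m}$ with $\Sigma\vartheta=1$, or $\vartheta=\mathbf 1_0$ if $x=0$. Then $|\vartheta|\le1$, and $\vartheta$ is orthogonal to $\ker\Sigma$ for $|\cdot|_x$. Applying (10) to $\theta-\vartheta$ gives

$$
|\theta|\le1+\pi^{-m}|\theta|_x\qquad\text{if }\Sigma\theta=1. \tag{11}
$$

(a) We always have $|x|^m|\theta|\le|\theta|_x$, which proves the first claim. The lower bound comes from $\theta=\mathbf 1_0$. Call $a$ the asserted upper bound. For $x\ne0$, add $a$ times (11) to $1-a$ times $|\theta|\le|x|^{-m}|\theta|_x$. This gives $|\theta|\le a+\rho|\theta|_x$. For $x=0$, use (11).

(b) Since $|x'+2\pi r|\ge x'$, we have $|x+2\pi r|\le(1+\gamma)|x'+2\pi r|$ for every $r$.

(c) The solutions of (3) form a closed convex set, and all have norm at least $v$ by the triangle inequality. It suffices to exhibit one of norm $v$. If $v=0$, take $w=0$. If $x=0$, take $w=\mathbf 1_0$ and use (10).

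In the remaining case, $(\Theta,|\cdot|_x)$ is a Hilbert space compactly embedded in $\ell^2$. On $\{\Sigma\theta=1\}$, the function $|\theta|-\rho|\theta|_x$ is weakly upper semicontinuous, and by (11) it is at most $1-(\rho-\pi^{-m})|\theta|_x$. So a maximizer $\theta^*$ exists and obeys the stated bound.

Put $a=|\theta^*|$, $b=\rho|\theta^*|_x=a-v$ and $w=v\theta^*/a$, so that $\theta^*-w=b\theta^*/a$. Stationarity gives $\langle\theta^*,u\rangle/a=\rho^2\langle\theta^*,u\rangle_x/b$ whenever $\Sigma u=0$. For such $u$,

$$
\rho^2|\theta^*+u|_x^2-|\theta^*+u-w|^2=\rho^2|u|_x^2-|u|^2,
$$

which is positive for $u\ne0$ by (10). With (10) and homogeneity, this proves (3). Any maximizer $\theta$ satisfies $|\theta-w|\ge|\theta|-v=\rho|\theta|_x$, and so equals $\theta^*$.

Where it is positive, $v$ is convex in $\rho$ with subgradient $-|\theta^*|_x=(v-|\theta^*|)/\rho$. By compactness and uniqueness, $\theta^*$ is $\ell^2$-continuous in $\rho$. The subgradient is therefore continuous, and it is the derivative. At a zero of the locally Lipschitz function $v$, the derivative of $v^2$ is zero. □

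Part (a) gives

$$
\Psi(\rho)\asymp\rho^{-1/m}\ \text{ on }[\pi^{-m},\infty),\qquad
\Psi(\rho)\sim\frac{2m^2\rho^{-1/m}}{\pi(m+1)(2m+1)}\ \text{ as }\rho\to\infty. \tag{12}
$$

By Fatou's lemma, $\Psi$ is lower semicontinuous, so $\rho_{\rm o}$ exists. Comparing the two terms of $R(\rho)$ then gives

$$
\rho_{\rm o}\asymp1+(nh^{2m})^{-m/(2m+1)},\qquad R_{n,p}\asymp\rho_{\rm o}^2h^{2m}\asymp h^{2m}+(h/n)^{2m/(2m+1)}. \tag{13}
$$

**Lemma 5.2**

*(a) We have $\pi^{-m}\le\beta_m<\infty$, and $\beta_m=\pi^{-m}$ for $m\le2$.*

*(b) Let $m\le J\le p$, $f\in H^m$ and $g=f-\Pi_JXf$. Then $\|f^{(m)}\|^2=\|g^{(m)}\|^2+\|(\Pi_JXf)^{(m)}\|^2$, and*

$$
\|g^{(i)}\|\le CJ^{i-m}\|g^{(m)}\|\quad(0\le i\le m),\qquad\sup|g|\le CJ^{-1/2}\|g^{(m)}\|.
$$

*If $J=p$, then $\|g\|\le(\beta_m+o(1))h^m\|g^{(m)}\|$, uniformly in $f$.*

*(c) We have $\|\Pi_J\|^2\le Ch$, $\|X\Pi_J\|\le C$ and $\|\Pi_p\|_{\mathcal H}\ge1/C$.*

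**Proof** *of Lemma 5.2.* If $g$ has $m$ distinct zeros in an interval of length $\ell$, each $g^{(i)}$ with $i<m$ vanishes somewhere in it, by Rolle's theorem. Hence $\|g^{(i)}\|\le\ell\|g^{(i+1)}\|$ on that interval.

(a) This observation shows that $\beta_m<\infty$. The lower bound follows from $u(t)=\sin(\pi t)\chi(t/N)$, with $\chi$ a smooth bump and $N\to\infty$. On each unit interval, Wirtinger's inequality gives $\pi\|u\|\le\|u'\|$. For $m=2$, integration by parts also gives $\|u'\|^2\le\|u\|\|u''\|$. This settles $m\le2$.

(b) A function with zero block averages has a zero in the convex hull of each block. So $[0,1]$ splits into intervals of length $\mathcal O(1/J)$, each containing $m$ zeros, and the two displayed inequalities follow. In particular, $\|g^{(m)}\|$ is a Hilbert norm on these functions. The constraint defining $\Pi_J$ can be met, as shown in (c). Hence $\Pi_J$ is well defined and linear, and the identity is that of Pythagoras.

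For $J=p$, take fixed smooth $\psi_0,\psi_1$ with $\psi_0^2+\psi_1^2=1$, vanishing near $1$ and near $0$ respectively. After rescaling and reflection, (2) applies to both $\psi_ag$. By Leibniz's rule,

$$
\|g\|^2\le\beta_m^2h^{2m}\sum_a\|(\psi_ag)^{(m)}\|^2\le\beta_m^2h^{2m}(1+Ch)\|g^{(m)}\|^2.
$$

(c) Attach to each block the union of the intervals of length $h$ centered at its points. Place on this cell a rescaled copy of a fixed smooth bump, nonnegative and equal to one on the middle half. Its block average is at least $1/3$. A combination $u$ of these bumps therefore has the block averages of $\mathbf y$, and $\|u^{(i)}\|\le CJ^i\sqrt h\,|\mathbf y|$ for $i\le m$. Since $\Pi_J\mathbf y=\Pi_JXu$, part (b) gives the same bounds for $\Pi_J\mathbf y$.

Now apply the elementary inequality $h|Xf|^2\le C(\|f\|^2+h\|f\|\|f'\|)$ to $f=\Pi_J\mathbf y$. It bounds $\|X\Pi_J\|$. For $J=p$ we have $Xf=\mathbf y$, and it gives $\sqrt h\,|\mathbf y|\le C\|\Pi_p\mathbf y\|$. □

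Let $F_N$ be the orthogonal projection onto the trigonometric polynomials of period one and degree at most $N$.

**Lemma 5.3** *Fix $N$ and any number $\rho_*\ge\beta_m$. Let $\rho\ge\pi^{-m}$ with $\rho h^m\to0$. Put $A_*=A(\rho_*)$, $B_*=B(\rho_*)$ and $\alpha=\max(\rho,\rho_*)h^m$. Then*

$$
\|W_\rho\|^2\le Ch,\qquad\|W_\rho\|_{\mathcal H}^2\le(1+o(1))\Psi(\rho). \tag{14}
$$

*Moreover, uniformly in $f\in H^m$, the functions $e=f-W_\rho Xf$ and $g=f-\Pi_JXf$ satisfy*

$$
\|e\|^2+(A_*^{-1}-1)\|F_Ne\|^2\le(1+o(1))\alpha^2\|g^{(m)}\|^2, \tag{15}
$$

$$
B_*^{-1}\|F_Ne\|^2\le(1+o(1))\alpha^2\|g^{(m)}\|^2. \tag{16}
$$

**Proof** *of Lemma 5.3.* Write $\rho'=(1+\eta)\rho$ and $L=L_{\rho'}$.

*Norms.* The nonzero singular values of $L$ are the nonzero numbers $\sqrt h\,v(x_k,\rho')\le\sqrt h$. With Lemma 5.2(c), this bounds $\|W_\rho\|$.

For $k\ge\sqrt K$ and large $K$, we have $(1+1/k)^m\le1+\eta$. Lemma 5.1(b) then gives $v(x_k,\rho')\le v(x,\rho)$ on $[x_{k-1},x_k]$. Hence $\|L\|_{\mathcal H}^2\le\Psi(\rho)+\mathcal O(h\sqrt K)$. Next,

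$$
W_\rho-\chi_1L\chi_1=\chi_0\Pi_{J'}\chi_0+(I-\overline WX)\Pi_J
$$

has norm $\mathcal O(\sqrt h)$. Its rank is $\mathcal O(\eta J'+J)=o(K)$, because the support of $\chi_0$ meets $\mathcal O(\eta J'+1)$ blocks. Since $\Psi(\rho)\asymp hK$, (14) follows.

*Localization.* We may suppose $\|g^{(m)}\|=1$. Put $g_a=\chi_ag$, $u_0=g_0-\Pi_{J'}Xg_0$ and $u_1=g_1-LXg_1$. Since $\eta J\to\infty$, Leibniz's rule and Lemma 5.2(b) give

$$
\|g_0^{(m)}\|^2+\|g_1^{(m)}\|^2=1+o(1). \tag{17}
$$

By (4), $e=\chi_0u_0+\chi_1u_1$, and so $\|e\|^2\le\|u_0\|^2+\|u_1\|^2$. Lemma 5.2(b) also gives

$$
\|u_0\|\le(1+o(1))\alpha\|g_0^{(m)}\|. \tag{18}
$$

Here we use $\beta_m\le\rho_*$ if $J'=p$, and $J'^{-m}=o(\alpha)$ otherwise.

*The interior.* The function $g_1$ belongs to the periodic Sobolev space. Let $\theta^k_r$ be its Fourier coefficient of index $k+r(p-1)$. Then $\sum_k|\theta^k|_{x_k}^2=h^{2m}\|g_1^{(m)}\|^2$. The $k$th discrete coefficient of $Xg_1$ is $\Sigma\theta^k$, so the coefficients of $u_1$ are $\theta^k-(\Sigma\theta^k)w(x_k,\rho')$. By (3), applied to real and imaginary parts, this sequence has norm at most $\rho'|\theta^k|_{x_k}$.

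In particular, $\|u_1\|=\mathcal O(\alpha)$. As $e-u_1$ is supported on a set of measure at most $4\eta$, its $L^1$ norm is $o(\alpha)$. Hence

$$
\|F_N(e-u_1)\|=o(\alpha). \tag{19}
$$

*Low frequencies.* Let $|k|\le N$, and drop the index $k$. Taking the sequence $\mathbf 1_0$ in (3) gives $|w-\mathbf 1_0|\le\rho'|x|^m=\mathcal O(\alpha)$. Also $|\Sigma\theta|\le\sup|g|=o(1)$. Up to $o(\alpha)$ in $\ell^2$, the coefficients of $u_1$ are therefore $\theta_r$ for $r\ne0$, and $z=-\sum_{r\ne0}\theta_r$ for $r=0$.

Let $\widetilde\rho=\max(\rho,\rho_*)$. Apply the Cauchy–Schwarz inequality to $z$, first with weights $\widetilde\rho^2(x+2\pi r)^{2m}-1$ and then with weights $\widetilde\rho^2(x+2\pi r)^{2m}$. Since $x\to0$ and $\widetilde\rho\ge\rho_*$, we obtain

$$
\sum_{r\ne0}|\theta_r|^2+\frac{|z|^2}{A_*}\le(1+o(1))\widetilde\rho^2|\theta|_x^2,\qquad\frac{|z|^2}{B_*}\le(1+o(1))\widetilde\rho^2|\theta|_x^2.
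$$

The coefficients of $F_Nu_1$ are exactly those with $|k|\le N$ and $r=0$. Sum over $k$, using the bound from (3) for $|k|>N$. This shows that both $\|u_1\|^2+(A_*^{-1}-1)\|F_Nu_1\|^2$ and $B_*^{-1}\|F_Nu_1\|^2$ are at most $\alpha^2\|g_1^{(m)}\|^2+o(\alpha^2)$. Combining this with (17)–(19) gives (15) and (16). □

### 5.2 Asymptotic behaviour of the MISE

We use analytic perturbation theory in the following form (Kato, 1976). Under $\mathbf A_3$, the $j$th eigenvalue of $\Gamma+\Delta$, its suitably signed unit eigenfunction and its reduced resolvent are smooth functions of the self-adjoint operator $\Delta$ in a small ball, with bounded derivatives of each order. The eigenfunction equals $\phi_j+S\Delta\phi_j+\mathcal O(\|\Delta\|^2)$. The radius and the constants depend only on the gap.

Note also that

$$
\lambda_jS-I\ \text{ and }\ \lambda_j^2S^2-I\ \text{ have bounded trace norms}. \tag{20}
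$$

Indeed, the eigenvalues of the first operator are $-1$ and the numbers $\lambda_l/(\lambda_j-\lambda_l)$.

**Proof** *of Theorem 3.1.* We may take $\mu=0$. Write $\phi=\phi_j$, $z=WXZ_1$, $\nu=W\boldsymbol\epsilon_1$ and $y=z+\nu$. Split $\Delta=\widehat\Gamma-\Gamma$ into

$$
\Delta_0=\mathbb E(z\otimes z)-\Gamma,\qquad\Delta_1=W(\mathbf C_n-\mathbb E\mathbf C_n)W^*,\qquad\Delta_2=(\sigma^2-\widehat\sigma^2)WW^*.
$$

Clearly $\|\Delta_0\|=\mathcal O(\alpha)$.

Both $W\mathbf C_nW^*$ and $\widehat\sigma^2$ are U-statistics whose kernels have bounded moments of order $s$, since $\|\nu\|^2\le Mh|\boldsymbol\epsilon_1|^2$ and $h|XZ|^2\le C(\|Z\|^2+\|Z^{(m)}\|^2)$. Such a statistic is an average of means of $\lfloor n/2\rfloor$ independent terms. The Marcinkiewicz–Zygmund inequality in Hilbert space therefore bounds its centered moment of order $s$ by $Cn^{-s/2}$.

The integral form of a finite difference gives $|\mathbf DXf|^2\le Ch^{2m-1}\|f^{(m)}\|^2$, so $\widehat\sigma^2$ has bias $\mathcal O(h^{2m})$. Thus

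$$
\mathbb E\|\Delta_1\|^s=\mathcal O(n^{-s/2}),\qquad\mathbb E\|\Delta_2\|^s=\mathcal O\big(h^s(\alpha^s+n^{-s/2})\big).
$$

By the perturbation expansion, and because $d$ is bounded on unit functions,

$$
\big|d(\widehat\phi_j,\phi)^2-\|S\Delta\phi\|^2\big|\le C\min(\|\Delta\|^2,\|\Delta\|^3)\le C\|\Delta\|^s.
$$

Removing $\Delta_2$ changes $\mathbb E\|S\Delta\phi\|^2$ by $\mathcal O(h\alpha^2+h/n)$. It remains to evaluate $\|S\Delta_0\phi\|^2+\mathbb E\|S\Delta_1\phi\|^2$.

The Karhunen–Loève expansion, which converges in quadratic mean in $H^m$, gives $S\Delta_0\phi=-b_W+\mathcal O(\alpha^2)$. So $\|b_W\|=\mathcal O(\alpha)$, and the first term is $\|b_W\|^2+\mathcal O(\alpha^3)$.

With $y_i=W\mathbf Y_i$, we have

$$
W\mathbf C_nW^*=\frac1n\sum_iy_i\otimes y_i-\frac1{n(n-1)}\sum_{i\ne i'}y_i\otimes y_{i'}.
$$

The two parts are uncorrelated, and the second has mean square $\mathcal O(n^{-2})$. Also $S\,\mathbb E(y\otimes y)\phi=\mathcal O(\alpha+h)$. Therefore

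$$
n\,\mathbb E\|S\Delta_1\phi\|^2=\mathbb E\big(\langle y,\phi\rangle^2\|Sy\|^2\big)+\mathcal O(\alpha^2+h^2+n^{-1}).
$$

As $z$ and $\nu$ are independent and centered, the expectation on the right equals

$$
\begin{aligned}
&\mathbb E\big(\langle z,\phi\rangle^2\|Sz\|^2\big)+\mathbb E\langle z,\phi\rangle^2\,\mathbb E\|S\nu\|^2+\mathbb E\langle\nu,\phi\rangle^2\,\mathbb E\|Sz\|^2\\
&\qquad+4\big\langle\mathbb E(\langle z,\phi\rangle Sz),\ \sigma^2SWW^*\phi\big\rangle+\mathbb E\big(\langle\nu,\phi\rangle^2\|S\nu\|^2\big).
\end{aligned}
$$

The first term is $V+\mathcal O(\alpha)$. The last three are $\mathcal O(h)$, because $\|WW^*\|=\mathcal O(h)$ and $\mathbb E\langle\nu,\phi\rangle^4\le C|W^*\phi|^4$. By (20), the second is

$$
(\lambda_j+\mathcal O(\alpha))\,\sigma^2\operatorname{tr}(S^2WW^*)=\sigma^2\|W\|_{\mathcal H}^2/\lambda_j+\mathcal O(\alpha+h).
$$

The inequality $\alpha/n\le\alpha^3+n^{-3/2}$ ends the proof. □

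**Proof** *of Theorem 3.2.* Since $A_*\le1$, Lemmas 5.2 and 5.3 show that Theorem 3.1 applies to $W_\rho$, with $2\alpha$ in place of $\alpha$ and possibly a larger $M$. Taking $\rho_*=\beta_m$ in Lemma 5.3 gives (a).

For (b), the remainder in Theorem 3.1 is $\mathcal O(n^{-3/2})+o(R(\rho))$, because $h=o(\Psi(\rho))$. In view of (14), it suffices to prove that, uniformly on $\mathcal P$,

$$
\lambda_j\|b_W\|^2\le(Q+o(1))\alpha^2. \tag{21}
$$

*The roughness left by the coarse spline.* Let $g_l=\phi_l-\Pi_JX\phi_l$ for $\lambda_l>0$. Take an orthonormal basis $(\psi_i)$ of $L^2$ made of smooth functions with compact support in $(0,1)$. For fixed $N$, Bessel's inequality, integration by parts, Lemma 5.2(b) and (6) give

$$
\mathbb E\|(\Pi_JXZ)^{(m)}\|^2\ge\sum_{i\le N}\mathbb E\langle\Pi_JXZ,\psi_i^{(m)}\rangle^2=\sum_{i\le N}\langle\Gamma_0\psi_i^{(m)},\psi_i^{(m)}\rangle+o(1).
$$

The last sum increases to $\mathcal E(\Gamma_0)$ with $N$. By the Pythagorean identity and (6),

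$$
\sum_l\lambda_l\|g_l^{(m)}\|^2\le Q+o(1). \tag{22}
$$

*The bias.* The ratio $\lambda_j(\lambda_jA_*+\lambda B_*)/(\lambda_j-\lambda)^2$ increases in $\lambda$ on $[0,\lambda_j)$ and decreases on $(\lambda_j,\infty)$. By (7) and Weyl's inequality, it is at most $1+o(1)$ at every $\lambda_l$ with $l\ne j$. The Cauchy–Schwarz inequality in (5) then yields

$$
\langle b_W,\phi_l\rangle^2\le(1+o(1))\Big(\frac{\langle e_j,\phi_l\rangle^2}{A_*}+\frac{\lambda_l\langle e_l,\phi_j\rangle^2}{\lambda_jB_*}\Big). \tag{23}
$$

Fix a small $\gamma>0$ and let $\mathcal I=\{l:\lambda_l\ge\gamma\}$, which contains $j$. We use (23) for $l\in\mathcal I\setminus\{j\}$. For the other indices we have $\sum_{l\notin\mathcal I}\lambda_l^2\|e_l\|^2\le C\gamma\alpha^2$, and so (5) gives

$$
\sum_{l\notin\mathcal I}\langle b_W,\phi_l\rangle^2\le\sum_{l\notin\mathcal I}\langle e_j,\phi_l\rangle^2+C\sqrt\gamma\,\alpha^2.
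$$

The set $\mathcal I$ has at most $C/\gamma$ elements, and $\|\phi_l^{(m)}\|^2\le C/\gamma$ on it. By the compactness of the embedding $H^m\subset L^2$, there is an $N$ such that $\sum_{l\in\mathcal I}\|\phi_l-F_N\phi_l\|^2\le\gamma$ throughout $\mathcal P$. Hence $\sum_{l\in\mathcal I}\langle e,\phi_l\rangle^2\le\|F_Ne\|^2+3\sqrt\gamma\,\|e\|^2$ for every $e$. Altogether,

$$
\lambda_j\|b_W\|^2\le\lambda_j\big(\|e_j\|^2+(A_*^{-1}-1)\|F_Ne_j\|^2\big)+\sum_{l\ne j}\frac{\lambda_l\|F_Ne_l\|^2}{B_*}+(C\sqrt\gamma+o(1))\alpha^2.
$$

Apply (15), (16) and (22), and then let $\gamma\to0$. This proves (21). □

### 5.3 The lower bound

In this subsection $\lambda_l$, $\phi_l$ and $S$ refer to $\Gamma_0$. If $\rho_*>\beta_m$, let $\ell\in\{j-1,j+1\}$ give equality in (7) at $\rho_*$. Then $\lambda_\ell>0$, because $A(\rho_*)<1$. If $\rho_*=\beta_m$, let $\ell=j+1$.

For $\omega=(\omega_1,\omega_2)\in L^2\times L^2$ and independent standard normal $\xi_l$, consider

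$$
Z^\omega=\sum_l\sqrt{\lambda_l}\,\xi_l\phi_l+\sqrt{\lambda_j}\,\xi_j\omega_1+\sqrt{\lambda_\ell}\,\xi_\ell\omega_2.
$$

Its covariance $\Gamma_\omega$ is a quadratic function of $\omega$ with values in the trace class. Near $\omega=0$, its $j$th eigenfunction $\Phi(\omega)$, with $\Phi(0)=\phi_j$, and its value $V(\omega)$ of $V$ are therefore smooth. We multiply both by a smooth cutoff equal to one near $0$. They are then defined everywhere and bounded, with bounded derivatives up to order three. The derivative $T=D\Phi(0)$ is

$$
T\omega=\lambda_jS\omega_1+\frac{\lambda_\ell\langle\omega_2,\phi_j\rangle}{\lambda_j-\lambda_\ell}\,\phi_\ell.
$$

**Lemma 5.4** *For each $\gamma>0$, there are pairs $g=(g_1,g_2)$ of functions in $H^m$ that vanish on the grid and satisfy*

$$
\|g\|=\mathcal O(h^m),\qquad\lambda_j\|g_1^{(m)}\|^2+\lambda_\ell\|g_2^{(m)}\|^2\to1,\qquad\lambda_j\|Tg\|^2\ge(1-\gamma-o(1))\rho_*^2h^{2m}.
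$$

**Proof** *of Lemma 5.4.* Suppose first that $\rho_*=\beta_m$. Multiplying by a slowly varying cutoff, we find a function $u$ of bounded support, admissible in (2), with $\|u\|^2\ge(1-\gamma)\beta_m^2$. Take $g_1(t)=\lambda_j^{-1/2}h^{m-1/2}u(t/h)$ and $g_2=0$. Then $h^{-m}g_1$ tends weakly to zero. By (20), $Tg=g_1+o(h^m)$, and the claim follows.

Suppose now that $\rho_*>\beta_m$. With $a_r=\rho_*^2(2\pi r)^{2m}$, put

$$
u_1(t)=\sum_{r\ne0}\frac{1-\cos2\pi rt}{a_r-1},\qquad u_2(t)=\sum_{r\ne0}\frac{1-\cos2\pi rt}{a_r},\qquad A'=\sum_{r\ne0}\frac1{(a_r-1)^2}.
$$

These periodic functions vanish at the integers and have means $A_*$ and $B_*$. Over one period,

$$
\|u_1-A_*\|^2=A',\qquad\rho_*^2\|u_1^{(m)}\|^2=A_*+A',\qquad\rho_*^2\|u_2^{(m)}\|^2=B_*.
$$

Take $g_1(t)=h^m\phi_\ell(t)u_1(t/h)$ and $g_2(t)=h^m\phi_j(t)u_2(t/h)$, and let $\Lambda=\lambda_j(A_*+A')+\lambda_\ell B_*$. In Leibniz's rule for $g_a^{(m)}$, the terms that differentiate $\phi_\ell$ or $\phi_j$ are $\mathcal O(h)$ in $L^2$. Averaging over periods gives

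$$
\lambda_j\|g_1^{(m)}\|^2+\lambda_\ell\|g_2^{(m)}\|^2\to\Lambda/\rho_*^2.
$$

The function $\psi=h^{-m}g_1-A_*\phi_\ell$ tends weakly to zero, and $\|\psi\|^2\to A'$. By (20),

$$
h^{-m}Tg=\psi+\frac{\lambda_jA_*+\lambda_\ell B_*}{\lambda_j-\lambda_\ell}\,\phi_\ell+o(1).
$$

Equality in (7) now gives $\lambda_jh^{-2m}\|Tg\|^2\to\Lambda$. It remains to multiply $g$ by $\rho_*/\sqrt\Lambda$. □

**Proof** *of Theorem 3.3.* The upper bound in (8) is Theorem 3.2(b). We prove the lower bound on $\mathcal G$, with $\mu=0$.

Write $R=R_{n,p}$ and $K=\rho_{\rm o}^{-1/m}/h$. By (12) and (13),

$$
K\to\infty,\qquad R\asymp K^{-2m},\qquad hK/n\le CR,\qquad R\le C/\min(n,p). \tag{24}
$$

Fix a small $\gamma>0$. Below, $C$ does not depend on $\gamma$, whereas $\mathcal O(\cdot)$ and $o(\cdot)$ may.

*Step 1: a discrete optimization.* Put

$$
\Psi_h(\rho)=2h\sum_{\gamma K\le k<1/(2h)}v(x_k,\rho)^2,\qquad G(\rho)=(1-\gamma)Q\rho^2h^{2m}+\frac{\sigma^2\Psi_h(\rho)}n.
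$$

We compare $v(x_k,\rho)$ with its values on $[x_k,x_{k+1}]\cap(0,\pi]$ by Lemma 5.1(b), and count the nonzero terms by Lemma 5.1(a). For large $n$ and $p$, this gives

$$
\Psi((1+\gamma)\rho)-3\gamma hK\le\Psi_h(\rho)\le\rho^{-1/m}. \tag{25}
$$

Let $\bar\rho$ minimize $G$ on $[(1+\gamma)\rho_*,\infty)$. By (24) and (25),

$$
(1-C\gamma)\lambda_jR\le G(\bar\rho)\le G((1+\gamma)\rho_{\rm o})\le CR. \tag{26}
$$

Moreover, $\bar\rho\ge\rho_{\rm o}/C$. If $nh^{2m}\ge1$, this holds because $\rho_{\rm o}$ is bounded. Otherwise, (12), (13) and (24)–(26) give $\bar\rho^{-1/m}\le CnR\le C\rho_{\rm o}^{-1/m}$.

From now on, $k$ runs over the indices of $\Psi_h$ for which $v_k=v(x_k,\bar\rho)>0$. Let $\theta^k$ be the maximizer of Lemma 5.1(c), and let $b_k=\bar\rho|\theta^k|_{x_k}$. Then $|\theta^k|=v_k+b_k$ and $b_k\le1+1/\gamma$. Put

$$
\varsigma^2=\frac{h\sigma^2}{n\lambda_j},\qquad Q_2=\frac{2\lambda_j\varsigma^2}{\bar\rho^2h^{2m}}\sum_kv_kb_k,\qquad Q_3=(1-\gamma)Q-Q_2.
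$$

Lemma 5.1(c) gives $G'(\bar\rho)=2\bar\rho h^{2m}Q_3$. Therefore

$$
Q_3\ge0,\qquad\text{and }Q_3=0\text{ unless }\bar\rho=(1+\gamma)\rho_*. \tag{27}
$$

*Step 2: the prior.* Take $g$ from Lemma 5.4 and set

$$
\omega=(f_1+f_2,0)+\zeta\sqrt{Q_3}\,g,
$$

where $\zeta$ is a symmetric random sign and

$$
f_1=n^{-1/4}\sum_{l\ne j}\sqrt{\lambda_l}\,\kappa_l\phi_l,
$$

$$
f_2(t)=\sum_k\varsigma\sqrt{\frac{2v_k}{b_k}}\sum_r\theta_r^k\Big(\kappa_k'\cos\frac{(x_k+2\pi r)t}h+\kappa_k''\sin\frac{(x_k+2\pi r)t}h\Big).
$$

The variables $\kappa_l,\kappa_k',\kappa_k''$ are standard normal, and all variables are independent. The three parts will account for the sampling of the curves, the noise and the grid.

Since $0<x_k<\pi$, the numbers $|x_k+2\pi r|$ are all distinct. So $f_2$ has two components for each $k$, and all components are orthogonal, as are their $m$th derivatives. Each component is a Gaussian coefficient of variance $\varsigma^2v_k/b_k$ times a function of norm $|\theta^k|$. On the grid, this function equals $\sqrt2\cos2\pi kt$ or $\sqrt2\sin2\pi kt$.

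It follows that $\lambda_j\mathbb E\|f_2^{(m)}\|^2=Q_2$. All frequencies of $f_2$ are at least $2\pi\gamma K$, so $\mathbb E\|f_2\|^2=\mathcal O(R)$. Finally, by (24) and $\bar\rho\ge\rho_{\rm o}/C$, the covariance operator of $f_2^{(m)}$ has norm

$$
\max_k\frac{\varsigma^2v_kb_k}{\bar\rho^2h^{2m}}=\mathcal O(1/K).
$$

*Step 3: the prior is almost carried by $\mathcal G$.* The functions $g_1,g_2$ are bounded in $H^m$ and tend to zero in $L^2$, so they tend weakly to zero in $H^m$. Hence

$$
\mathbb E\big(\mathcal E(\Gamma_\omega)\mid\zeta\big)=\mathcal E(\Gamma_0)+Q_2+Q_3+o(1)=\mathcal E(\Gamma_0)+(1-\gamma)Q+o(1).
$$

Given $\zeta$, the variable $\mathcal E(\Gamma_\omega)^{1/2}$ is a $\sqrt{\lambda_j}$-Lipschitz function of the Gaussian element $(f_1+f_2)^{(m)}$. The covariance of this element has norm $\mathcal O(n^{-1/2}+K^{-1})$. By Gaussian concentration, the second condition in (6) fails with probability at most $\exp(-c_\gamma\min(\sqrt n,K))$.

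Next, $\mathbb E\|\omega\|^{12}\le Cn^{-3}+\mathcal O(R^6)$, and $\|\Gamma_\omega-\Gamma_0\|\le C\|\omega\|$ for $\|\omega\|\le1$. Let $\Omega$ be the event that $\|\omega\|\le\delta$ and $\Gamma_\omega$ satisfies (6). Since $\delta^{-12}\le\min(n,p)^{3/2}$, Markov's inequality and (24) give

$$
P(\Omega^c)\le Cn^{-3/2}+o(R).
$$

Given an estimate $\widehat\phi$, choose its sign so that $\langle\widehat\phi,\phi_j\rangle\ge0$. Let $\check\phi$ be its projection onto the ball of center $\phi_j$ and radius $1/4$. For $\phi$ in this ball, we have both $\|\check\phi-\phi\|\le\|\widehat\phi-\phi\|$ and $\|\check\phi-\phi\|\le1/2\le\langle\widehat\phi+\phi,\phi_j\rangle$. Hence $\|\check\phi-\phi\|\le d(\widehat\phi,\phi)$.

On $\Omega$, the eigenfunction $\Phi(\omega)$ lies in this ball for large $n$ and $p$. Average over the prior conditioned on $\Omega$. As $\check\phi$, $\Phi$ and $V$ are bounded, the supremum over $\mathcal G$ in (8) is at least

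$$
\mathbb E\|\check\phi-\Phi(\omega)\|^2-\frac{\mathbb EV(\omega)}n-Cn^{-3/2}-o(R). \tag{28}
$$

Since $\omega$ is centered, Taylor's formula gives

$$
\mathbb EV(\omega)\le V(0)+Cn^{-1/2}+\mathcal O(R). \tag{29}
$$

*Step 4: the posterior.* Let $\xi_{il}$ be the scores of the $i$th curve. Put $\boldsymbol\xi=(\xi_{ij})_{i\le n}$ and $N_n=|\boldsymbol\xi|^2$. Let $\mathcal F$ be generated by $\boldsymbol\xi$ and by

$$
U_i=\sqrt{\lambda_j}\,\xi_{ij}f_1+\sum_{l\ne j}\sqrt{\lambda_l}\,\xi_{il}\phi_l,\qquad\mathbf Y_i'=\sqrt{\lambda_j}\,\xi_{ij}Xf_2+\boldsymbol\epsilon_i,\qquad i\le n.
$$

Since $g$ vanishes on the grid, $\mathbf Y_i=\sqrt{\lambda_j}\,\xi_{ij}X\phi_j+XU_i+\mathbf Y_i'$. The data are thus $\mathcal F$-measurable, and $\zeta$ is independent of $\mathcal F$.

Given $\boldsymbol\xi$, we have two independent Gaussian linear models, one for $f_1$ and one for $f_2$. Write

$$
\bar\omega=\mathbb E(\omega\mid\mathcal F),\qquad\omega^\perp=\omega-\bar\omega=(f_1^\perp+f_2^\perp,0)+\zeta\sqrt{Q_3}\,g.
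$$

Given $\boldsymbol\xi$, the variable $\bar\omega$ is centered. The variables $f_1^\perp$, $f_2^\perp$ and $\zeta$ are then centered, mutually independent and independent of $\mathcal F$.

Each coefficient $n^{-1/4}\kappa_l$ with $\lambda_l>0$ has posterior variance $(\sqrt n+\lambda_jN_n)^{-1}$. By Jensen's inequality,

$$
\mathbb E\|\lambda_jSf_1^\perp\|^2\ge\frac{\lambda_jV(0)}{\sqrt n+\lambda_jn}\ge\frac{V(0)}n-Cn^{-3/2}. \tag{30}
$$

For $f_2$, ignore at first the point $t_p$. The sampled sines and cosines are orthogonal on the other points. So each coefficient is observed independently, with noise variance $\varsigma^2n/N_n$. By Jensen's inequality, its expected posterior variance is at least $\varsigma^2v_k/(v_k+b_k)$. The posterior covariance operator of $f_2$ therefore has expected trace at least $2\varsigma^2\sum_kv_k(v_k+b_k)$, and its norm is $\mathcal O(h/N_n)$.

The observations at $t_p$ all concern the single functional $f_2(1)$. They subtract from this covariance a positive operator of rank at most one, which lowers the trace by at most the norm. By (20) and $h/n=o(R)$,

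$$
\lambda_j\mathbb E\|\lambda_jSf_2^\perp\|^2\ge\frac{\sigma^2\Psi_h(\bar\rho)}n+Q_2\bar\rho^2h^{2m}-o(R). \tag{31}
$$

By Lemma 5.4 and (27), $\lambda_jQ_3\|Tg\|^2\ge(1-C\gamma-o(1))Q_3\bar\rho^2h^{2m}$. Combining this with (26), (30) and (31), we obtain

$$
\mathbb E\|T\omega^\perp\|^2\ge\frac{V(0)}n+(1-C\gamma-o(1))R-Cn^{-3/2}. \tag{32}
$$

*Step 5: the nonlinear terms.* The posterior variance of $f_1$ and the bound $\mathbb E\|f_2\|^2+\|g\|^2=\mathcal O(R)$ give

$$
\mathbb E\|\omega^\perp\|^3\le Cn^{-3/2}+\mathcal O(R^{3/2}),\qquad\mathbb E(\|\bar\omega\|^2\mid\boldsymbol\xi)\le Cn^{-1/2}+\mathcal O(R).
$$

Write

$$
\Phi(\omega)-\check\phi=D\Phi(\bar\omega)\omega^\perp+\big(\Phi(\bar\omega)-\check\phi\big)+r,\qquad\|r\|\le C\|\omega^\perp\|^2.
$$

The first term has zero mean given $\mathcal F$, and the second is $\mathcal F$-measurable. Hence

$$
\mathbb E\|\check\phi-\Phi(\omega)\|^2\ge\mathbb E\|D\Phi(\bar\omega)\omega^\perp\|^2-C\,\mathbb E\|\omega^\perp\|^3.
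$$

Expand $\|D\Phi(\bar\omega)\omega^\perp\|^2$ in $\bar\omega$ around zero. The linear term has zero mean given $\boldsymbol\xi$. The remainder is at most $C\|\bar\omega\|^2\|\omega^\perp\|^2$. By conditional independence, its mean is at most

$$
\big(Cn^{-1/2}+\mathcal O(R)\big)\big(Cn^{-1}+\mathcal O(R)\big)\le Cn^{-3/2}+o(R).
$$

Thus $\mathbb E\|\check\phi-\Phi(\omega)\|^2\ge\mathbb E\|T\omega^\perp\|^2-Cn^{-3/2}-o(R)$. By (29) and (32), the quantity (28) is at least $(1-C\gamma-o(1))R-Cn^{-3/2}$, uniformly in $\widehat\phi$. As $\gamma$ is arbitrary, (8) follows for both classes.

*Step 6: proof of (9).* On $\mathcal G$, the eigenvalues converge uniformly to those of $\Gamma_0$. Approximation by piecewise polynomials on $N$ intervals shows that the eigenvalues of index above $mN$ sum to at most $CN^{-2m}\mathcal E(\Gamma)$. So $V\to V(0)$ uniformly on $\mathcal G$. If $\Gamma_0$ has rank at least two, then $V(0)>0$ and $n^{-3/2}=o(V(0)/n)$. Now (9) follows from (8). □

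**Proof** *of Corollary 4.1.* Since $0\le\Psi\le1$, parts (a) and (b) follow from the definition of $R_{n,p}$. In case (c), $\rho_{\rm o}\to\infty$ by (13). We may then replace $\Psi$ by its equivalent in (12), and minimization gives the formula.

For the stated choice of $\rho$, we have $\max(\rho,\rho_*)\to\rho_*$ in case (a), so that $R(\rho)\sim R_{n,p}$. In case (c), $R(\rho)=o(1/n)$. Theorem 3.2(b) gives the last claim. □
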